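# A Short Proof of a Corrected Limit Theorem for the Composite Hotelling's T-Square Test

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li (2017) stated that the composite Hotelling's T-square statistic is asymptotically normal in high dimensions. The statement is false as printed, already for equicorrelated Gaussian data. We give a short, self-contained proof of a corrected theorem. We assume Li's factor model with four moments, comparable sample sizes, correlations bounded away from $\pm1$, Li's local-alternative conditions in standardized units, $p^2=o(n\,\mathrm{tr}R^2)$ and $\log p=o(n)$. Here $p$ is the dimension, $n$ the total sample size and $R$ the correlation matrix of the difference of the sample means. The standardized statistic is then approximated in distribution by a weighted sum of centered chi-square variables. It is asymptotically standard normal if and only if $\lambda_{\max}^2(R)=o(\mathrm{tr}R^2)$.

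**Keywords:** high dimension; Hotelling's T-square test; Lindeberg's method; chi-square mixture

**2010 Mathematics Subject Classification:** 62H15, 60F05

## §1. Introduction

We study the limit theory of a test for the equality of two high-dimensional means. For $i=1,2$, let $X_{i1},\dots,X_{in_i}$ be independent samples from $p$-variate populations with means $\mu_i$ and covariance matrices $\Sigma_i$. The hypothesis is $H_0:\delta=0$, where $\delta=\mu_1-\mu_2$, and both $p$ and $n=n_1+n_2$ tend to infinity.

Hotelling's statistic is undefined when $p>n-2$. Bai and Saranadasa [2] and Chen and Qin [3] dispensed with the inverse covariance matrix, and Srivastava and Du [4] inverted only the diagonal. Li [1] summed bivariate Hotelling statistics over all pairs of coordinates. Hu et al. [5] later studied a version that retains only strongly correlated pairs.

The main result of [1], Theorem 8 there, asserts that the resulting composite Hotelling's T-square (CHT) statistic is asymptotically normal. **It cannot be proved as printed, because it is false.** The argument invokes the central limit theorem of [3] without its eigenvalue condition. It also uses two conditions that the statement omits: the growth restriction $p=o(n^{\kappa/2})$, where $4\kappa$ moments are assumed, and standardized units in the bound on $\delta$. Section 4 gives a counterexample for each of these three points.

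We keep the standardized units and weaken the growth restriction to $\log p=o(n)$. Under Li's other hypotheses we determine the approximating law, and show that Li's conclusion holds exactly when $\lambda_{\max}^2(R)=o(\mathrm{tr}R^2)$. Four moments suffice, and Li's additional condition for estimating the variance is unnecessary.

The proof is short for three reasons.

1. Deleting the diagonal terms from a bivariate Hotelling statistic subtracts exactly $2$. The CHT statistic is therefore a quadratic form in the mean difference, minus a constant. This removes the $U$-statistic calculations of [1, Lemmas 3 and 12].
2. The matrix of this form is comparable to $pI_p$. This replaces the four-index expansion in [1, Lemma 11], and lets one row-sum bound control both the statistic and its variance estimator.
3. The diagonal terms now left in the form cost only $o(1)$ in Lindeberg's replacement argument, precisely under Li's dimension condition. No martingale limit theorem is needed.

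We use no result of [1] or [3], and we know of no other proof or correction of Li's theorem. Several ingredients are borrowed. The replacement method is Lindeberg's [6]. Xu et al. [7] obtained the chi-square approximation and the normality criterion for the squared norm of a sample mean, and noted the one-sample identity behind (2) below. Wang and Xu [8] applied Lindeberg's method to the Chen–Qin statistic under fourth moments; see also the noncentral comparison of Wang [9]. Our Theorem 5 is of the same type. These results do not involve Li's estimated weight matrix. The representation (1) appears in [5], and the pair-by-pair comparison of inverses comes from [1]. Lemma 13 is an elementary case of the lower-tail phenomenon studied by Oliveira [10], proved by the familiar median-of-means blocking.

We use the following notation. Let $\eta_i=n_i/n$, and assume throughout that $\eta_1,\eta_2$ are bounded away from zero. With $\bar X_i$ and $S_i$ the sample mean and the unbiased sample covariance matrix, put
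$$W=\sqrt n(\bar X_1-\bar X_2),\qquad S=(s_{kl})=\frac{S_1}{\eta_1}+\frac{S_2}{\eta_2},\qquad \Sigma=(\sigma_{kl})=\frac{\Sigma_1}{\eta_1}+\frac{\Sigma_2}{\eta_2}.$$
Thus $W$ has mean $\sqrt n\,\delta$ and covariance matrix $\Sigma$. Its correlation matrix is $R$. Let $P_{kl}$ be the $2\times p$ matrix selecting coordinates $k$ and $l$, and write $x_{(kl)}=P_{kl}x$ and $M_{(kl)}=P_{kl}MP_{kl}^\top$. The symbols $|\cdot|$, $\|\cdot\|_F$ and $\preceq$ denote the Euclidean norm, the Frobenius norm and the positive semidefinite order. Positive constants $c,C$ do not depend on $n$ or $p$. Proofs are collected in the Appendix.

## §2. The CHT Statistic as a Quadratic Form

Li's statistic is $T=\sum_{k\ne l}T_{kl}$, where
$$T_{kl}=\sum_{r_1\ne r_2}\sum_{s_1\ne s_2}\frac{n\,(X_{1r_1}-X_{2s_1})_{(kl)}^\top S_{(kl)}^{-1}(X_{1r_2}-X_{2s_2})_{(kl)}}{n_1(n_1-1)n_2(n_2-1)}.$$
The matrix $A=(a_{kl})$ of [1] and its plug-in estimator $\hat A=(\hat a_{kl})$ can be written as
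$$A=\sum_{k<l}P_{kl}^\top\Sigma_{(kl)}^{-1}P_{kl},\qquad \hat A=\sum_{k<l}P_{kl}^\top S_{(kl)}^{-1}P_{kl}.\tag{1}$$

**Lemma 1** Whenever the inverses exist, $\mathrm{tr}(\Sigma A)=\mathrm{tr}(S\hat A)=p(p-1)$ and
$$T_{kl}=W_{(kl)}^\top S_{(kl)}^{-1}W_{(kl)}-2,\qquad T=2\{W^\top\hat AW-p(p-1)\}.\tag{2}$$

Let $\tau^2=\mathrm{tr}\{(\Sigma A)^2\}$ and $\hat\tau^2=\mathrm{tr}\{(S\hat A)^2\}$. Theorems 6 and 8 of [1] concern, respectively,
$$L=\frac{T-2n\delta^\top A\delta}{\sqrt8\,\tau}\qquad\text{and}\qquad \hat L=\frac{T-2n\delta^\top A\delta}{\sqrt8\,\hat\tau}.$$
Since $\mathsf E(W^\top AW)=p(p-1)+n\delta^\top A\delta$, Lemma 1 gives
$$L=Q+\frac{W^\top(\hat A-A)W}{\sqrt2\,\tau},\qquad\text{where}\quad Q=\frac{W^\top AW-\mathsf E(W^\top AW)}{\sqrt2\,\tau}.\tag{3}$$

## §3. Asymptotics of the CHT Statistic

We first find the law of $Q$, and then show that estimating $A$ and $\tau$ has no effect on it.

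**Assumption 2** $X_{ij}=\mu_i+\Gamma_iZ_{ij}$, where $\Gamma_i\Gamma_i^\top=\Sigma_i$. The $Z_{ij}\in\mathbb R^m$ are independent, identically distributed within each sample, and have mean $0$ and covariance matrix $I_m$. Their coordinates have fourth moments at most a constant $K_0$. Mixed moments of distinct coordinates, of total order at most four, factorize.

**Assumption 3**

- (a) For some constant $\varepsilon_0\in(0,1)$, the off-diagonal correlations of $\Sigma_1$ and $\Sigma_2$ are at most $1-\varepsilon_0$ in absolute value.
- (b) $n\delta^\top A\Sigma A\delta=o(\tau^2)$.
- (c) $\theta:=p^2/(\sqrt n\,\tau)\to0$.
- (d) $n\sum_k\delta_k^2/\sigma_{kk}=O(p)$.
- (e) $\log p=o(n)$.

Assumption 2 is the weakest case, $\kappa=1$, of Li's model. Conditions (a)–(c) are Li's. Condition (d) is Li's $n|\delta|^2=O(p)$ in the units $\sigma_{kk}=1$ adopted in [1, Appendix A]. Condition (e) is implied by $p=o(n^{\kappa/2})$, which is used in the proof of [1, Lemma 9].

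### 3.1 Limiting Distribution of $Q$

Let $\lambda_1\ge\dots\ge\lambda_p\ge0$ be the eigenvalues of $\Sigma A$, so that $\tau^2=\sum_j\lambda_j^2$. Order the eigenvalues $\lambda_j(R)$ in the same way.

**Lemma 4** Under Assumption 3(a), for every $j$,
$$\frac{p-1}{2}\,\lambda_j(R)\le\lambda_j\le\frac{p-1}{\varepsilon_0}\,\lambda_j(R).$$

Hence $\tau$ has the order of $p\|R\|_F$, and (c) is equivalent to $p^2=o(n\,\mathrm{tr}R^2)$. For independent standard normal variables $g_j$, define
$$H=\sum_{j=1}^pw_j(g_j^2-1),\qquad w_j=\frac{\lambda_j}{\sqrt2\,\tau}.$$
Then $\sum_jw_j^2=1/2$, and $H$ has mean zero and variance one.

**Theorem 5** Under Assumptions 2 and 3(a)–(c), $\mathsf Ee^{\mathrm itQ}-\mathsf Ee^{\mathrm itH}\to0$ for every real $t$.

### 3.2 Effect of Estimating $A$ and $\tau$

**Lemma 6** Under Assumptions 2 and 3, $T$ and $\hat\tau$ are defined with probability tending to one, and
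$$L-Q=O_p(\theta),\qquad \hat\tau^2/\tau^2=1+O_p(\theta).$$

### 3.3 Limiting Distribution of $T$

**Theorem 7** Suppose that Assumptions 2 and 3 hold.

(i) We have $\sup_x|\mathsf P(\hat L\le x)-\mathsf P(H\le x)|\to0$.

(ii) We have $\hat L\xrightarrow{d}\mathrm N(0,1)$ if and only if
$$\lambda_{\max}^2(R)=o(\mathrm{tr}R^2).\tag{4}$$

Both assertions also hold with $L$ in place of $\hat L$.

Part (ii) is the corrected form of Theorems 6 and 8 of [1]. It does not need the condition $p^2=o(\sqrt n\,\mathrm{tr}R^2)$ imposed in the latter. The proof is unchanged if $\hat\tau$ is computed from sample covariances with divisors $n_i$, because that estimator of $\Sigma$ dominates $S/2$ and also satisfies (6) below. It also applies to Li's one-sample statistic, on deleting the second sample and taking $\eta_1=1$.

### 3.4 Local Power

Let $z_{1-\alpha}$ be the $1-\alpha$ quantile of the standard normal distribution function $\Phi$.

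**Corollary 8** Under Assumptions 2 and 3, with $\gamma=n\delta^\top A\delta/(\sqrt2\,\tau)$,
$$\mathsf P\bigl(T>\sqrt8\,\hat\tau z_{1-\alpha}\bigr)=\mathsf P(H>z_{1-\alpha}-\gamma)+o(1).$$
If (4) also holds, this equals $\Phi(\gamma-z_{1-\alpha})+o(1)$.

## §4. Counterexamples to the Printed Statement

Each example satisfies all the printed hypotheses of [1, Theorem 8]. We take $n_1=n_2$ and $\Gamma_i=(\Sigma_i^{1/2},0)$, where the zero column meets Li's requirement $m>p$.

**Example 9 (A dominant eigenvalue).** Take Gaussian data with $\delta=0$, $p=n$ and $\Sigma_1=\Sigma_2=(1-\rho)I_p+\rho\mathbf 1\mathbf 1^\top$, where $\rho\in(0,1)$ is fixed. This is the covariance matrix featured in [1, Section 3.4]. Since $\mathrm{tr}R^2\ge\rho^2p^2$, Li's hypotheses and ours both hold. Lemma 4 gives $\lambda_1\ge cp^2$ and $\sum_{j\ge2}\lambda_j^2\le Cp^3$. By Theorem 7,
$$\hat L\xrightarrow{d}(\chi_1^2-1)/\sqrt2 .$$
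The nominal 5% test therefore has limiting size $\mathsf P(\chi^2_1>1+\sqrt2z_{0.95})\approx6.8\%$. For comparison, [1, Table 4] reports sizes of 6.31%, 7.10% and 7.45% for the one-sample version of this model.

The next two examples satisfy (4) as well.

**Example 10 (Condition (e) cannot be relaxed to $\log p=O(n)$).** Let $\delta=0$, $J=\lfloor n^{1/3}\rfloor$, $q=3^nJ$ and $p=2q$. Let $\Sigma_1=\Sigma_2$ be block diagonal, consisting of $I_q$ followed by $J$ correlation matrices of order $3^n$ with off-diagonal entries $1/2$. Then $\mathrm{tr}R^2\asymp p^2/J$ and $\lambda_{\max}(R)\asymp p/J$, so Li's hypotheses and (4) hold. Give the coordinates of the $Z_{ij}$, independently, a symmetric density with variance one supported within $p^{-2}$ of $\pm1$. Then $T$ is almost surely defined.

With probability $1-(1-2^{-n})^q\to1$, some coordinate $k\le q$ is positive throughout the first sample and negative throughout the second. For this $k$ we have $W_k^2\ge n$ and $s_{kk}\le Cp^{-4}$. By (2) and the Cauchy–Schwarz inequality, $T_{kl}+2\ge W_k^2/s_{kk}$, and every summand of $T$ is at least $-2$. Hence $T\ge cnp^4-2p^2$. Since $\hat\tau\le\mathrm{tr}(S\hat A)\le p^2$, we obtain $\hat L\to\infty$ in probability.

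**Example 11 (Condition (d) must be standardized).** Take Gaussian data with $p=\lfloor n^{1/3}\rfloor$ and $\Sigma_1=\Sigma_2=R/4$, where $R$ has off-diagonal entries $-1/(p-1)$. Then $\lambda_{\max}(R)=p/(p-1)$ and $\mathrm{tr}R^2=p^2/(p-1)$, so (4) and Li's dimension conditions hold. Let $\delta=t\mathbf 1$. By symmetry $A\mathbf 1$ is a multiple of $\mathbf 1$, and $\Sigma\mathbf 1=0$, so (b) holds for every $t$.

Neither $\hat A$ nor $\hat\tau$ depends on $t$. By (2), the numerator of $\hat L$ is a quadratic polynomial in $t$ with leading coefficient $2n\mathbf 1^\top(\hat A-A)\mathbf 1$. This coefficient is almost surely nonzero: $\mathbf 1^\top\hat A\mathbf 1$ is positive and homogeneous of degree $-2$ in the Gaussian array $(Z_{ij})$, so its law has no atoms. We can therefore choose $t=t_n$ so large that $|\hat L|\to\infty$ in probability. Dividing all observations by $t_n\sqrt n$ leaves $\hat L$ and the other hypotheses unchanged, and makes $n|\delta|^2=p$.

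## Appendix: Proofs

Rescaling the coordinates by a positive diagonal matrix $D$ sends $\Sigma,A,\delta$ to $D\Sigma D,\ D^{-1}AD^{-1},\ D\delta$, and acts likewise on $S,\hat A,W$. All our assumptions and conclusions are invariant under this change. We may thus assume $\Sigma=R$, in which case the diagonal entries of $\Sigma_i$ are at most one.

**Proof of Lemma 1** Each of the $p(p-1)/2$ summands in (1) contributes $\mathrm{tr}I_2=2$ to the trace in question. Next,
$$\frac1{n_i(n_i-1)}\sum_{r\ne s}X_{ir}X_{is}^\top=\bar X_i\bar X_i^\top-\frac{S_i}{n_i}.$$
So the average of $n(X_{1r_1}-X_{2s_1})(X_{1r_2}-X_{2s_2})^\top$ over $r_1\ne r_2$ and $s_1\ne s_2$ is $WW^\top-S$. Therefore $T_{kl}=\mathrm{tr}\{S_{(kl)}^{-1}(WW^\top-S)_{(kl)}\}$, which gives (2). □

**Proof of Lemma 4** By (a), each $(\Sigma_i)_{(kl)}$ dominates $\varepsilon_0$ times its own diagonal. Adding with weights $1/\eta_i$, and using $\mathrm{tr}\,\Sigma_{(kl)}=2$, we get $\varepsilon_0I_2\preceq\Sigma_{(kl)}\preceq2I_2$. Since $\sum_{k<l}P_{kl}^\top P_{kl}=(p-1)I_p$, it follows that
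$$\frac{p-1}2I_p\preceq A\preceq\frac{p-1}{\varepsilon_0}I_p.\tag{5}$$
Multiply on both sides by $R^{1/2}$ and use the monotonicity of eigenvalues. □

All moment bounds below come from one inequality.

**Lemma 12** Under Assumption 2, let the random vector $U$ be an affine function of the $Z_{ij}$, any of which may be replaced by independent $\mathrm N(0,I_m)$ vectors. Then $\mathsf E|U|^4\le C(\mathsf E|U|^2)^2$, where $C$ depends only on $K_0$.

**Proof** Let $y=\sum_uc_uZ_u$ be a linear combination of the scalar coordinates. In the expansion of $y^4$, any term with an unrepeated index has mean zero. Hence
$$\mathsf Ey^4=\sum_uc_u^4\mathsf EZ_u^4+3\sum_{u\ne v}c_u^2c_v^2\le\max(K_0,3)(\mathsf Ey^2)^2.$$
Adding a constant to $y$ increases the factor $\max(K_0,3)$ at most eightfold. Minkowski's inequality now gives $(\mathsf E|U|^4)^{1/2}\le\sum_k(\mathsf EU_k^4)^{1/2}\le C\,\mathsf E|U|^2$. □

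**Proof of Theorem 5** Put $F=(\sqrt2\,\tau)^{-1/2}A^{1/2}$, $B=F\Sigma F$ and $\nu=\sqrt nF\delta$. The eigenvalues of $B$ are the $w_j$. By Lemma 1 and (b),
$$\mathrm{tr}B^2=\tfrac12,\qquad\mathrm{tr}B\le\sqrt n\,\theta,\qquad\nu^\top B\nu\to0.$$
Write $FW=\nu+\sum_{a=1}^ny_a$, where the $y_a$ list the independent centered vectors $\pm(\sqrt n/n_i)F\Gamma_iZ_{ij}$. Their covariance matrices sum to $B$, and each is $\preceq CB/n$. Moreover,
$$Q=\Bigl|\nu+\sum_ay_a\Bigr|^2-|\nu|^2-\mathrm{tr}B.$$

Replace the $y_a$, one at a time, by independent centered Gaussian vectors $y_a'$ with the same covariance matrices. At step $a$, let $V=\nu+\sum_{b<a}y_b'+\sum_{b>a}y_b$. For $y=y_a$ or $y=y_a'$, write
$$|V+y|^2=|V|^2+u+v,\qquad u=2V^\top y,\quad v=|y|^2.$$
Expanding $e^{\mathrm itv}$ to first order and then $e^{\mathrm itu}$ gives
$$\bigl|e^{\mathrm it(u+v)}-\{1+\mathrm it(u+v)-t^2u^2/2\}\bigr|\le C_t\bigl(|u|^3+|u|v+v^2\bigr).$$
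Given $V$, the expression in braces has the same mean for both choices of $y$. So only the remainder contributes to the change in the characteristic function.

Apply Lemma 12 to $y$, to $V^\top y$ given $V$, and to $B^{1/2}V$. Since $\mathrm{Cov}(V)\preceq B$, we obtain
$$\mathsf Ev^2\le\frac{C(\mathrm{tr}B)^2}{n^2}\le\frac{C\theta^2}n,\qquad \mathsf Eu^4\le\frac{C\,\mathsf E(V^\top BV)^2}{n^2}\le\frac{C(\nu^\top B\nu+\mathrm{tr}B^2)^2}{n^2}\le\frac C{n^2}.$$
By Hölder's inequality, the $n$ replacements change $\mathsf Ee^{\mathrm itQ}$ by at most $C_t(n^{-1/2}+\theta+\theta^2)\to0$.

After all replacements, $Q$ has become $(|G|^2-\mathrm{tr}B)+2\nu^\top G$ with $G\sim\mathrm N(0,B)$. The first term has the law of $H$. The second is centered with variance $4\nu^\top B\nu\to0$. □

**Lemma 13** Under Assumptions 2 and 3(a),
$$\mathsf E(s_{kl}-\sigma_{kl})^2\le C/n\quad\text{for all }k,l.\tag{6}$$
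If (e) also holds, there is a constant $c_0>0$ such that the event $E_n=\{S_{(kl)}\succeq c_0I_2\text{ for all }k<l\}$ has probability tending to one.

**Proof** Let $Y_1,\dots,Y_b$, $b\ge2$, be centered observations from either population, and let $\sigma$ be the covariance of coordinates $k$ and $l$. The sample covariance of these coordinates differs from $\sigma$ by
$$\frac b{b-1}\Bigl\{\frac1b\sum_{j}(Y_{j,k}Y_{j,l}-\sigma)-\Bigl(\bar Y_k\bar Y_l-\frac\sigma b\Bigr)\Bigr\}.$$
Lemma 12 gives $\mathsf EY_{j,k}^4\le C$ and $\mathsf E\bar Y_k^4\le C/b^2$, so this difference has mean square at most $C/b$. Taking $b=n_i$ proves (6).

Now form $N=\lfloor\min(n_1,n_2)/b\rfloor$ disjoint groups, each with $b$ observations from each sample. Put $S^g=S_1^g/\eta_1+S_2^g/\eta_2$, where $S_i^g$ are the sample covariance matrices of group $g$. Fix $k<l$, and call $g$ *bad* if $\|S^g_{(kl)}-\Sigma_{(kl)}\|_F>\varepsilon_0/2$. By Chebyshev's inequality, we can choose a constant $b$, independent of $k,l$, for which this has probability at most $1/16$. The groups are independent, so at least half are bad with probability at most $2^N16^{-N/2}=2^{-N}$.

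A total sum of squares dominates the within-group sums of squares. Thus $(n_i-1)S_i\succeq(b-1)\sum_gS_i^g$. If fewer than half the groups are bad, then for large $n$,
$$S_{(kl)}\succeq\frac{b-1}n\sum_gS^g_{(kl)}\succeq\frac{b-1}{n}\cdot\frac N2\cdot\frac{\varepsilon_0}2I_2\succeq c_0I_2.$$
Hence $\mathsf P(E_n^c)\le p^22^{-N}\to0$. □

**Proof of Lemma 6** By Lemma 13 it suffices to work on $E_n$, where $T$ and $\hat\tau$ are defined. The identity $S_{(kl)}^{-1}-\Sigma_{(kl)}^{-1}=S_{(kl)}^{-1}(\Sigma-S)_{(kl)}\Sigma_{(kl)}^{-1}$ shows that on $E_n$,
$$h_k:=\sum_l|\hat a_{kl}-a_{kl}|\le C\sum_{l\ne k}\|(S-\Sigma)_{(kl)}\|_F.$$
Set $h_k=0$ outside $E_n$. Then (6) yields
$$\mathsf Eh_k^2\le Cp^2/n.\tag{7}$$

For the first assertion, symmetry and $2|W_kW_l|\le W_k^2+W_l^2$ give $|W^\top(\hat A-A)W|\le\sum_kh_kW_k^2$ on $E_n$. By the Cauchy–Schwarz inequality, (7), Lemma 12 and (d),
$$\mathsf E\sum_kh_kW_k^2\le\frac{Cp}{\sqrt n}\sum_k\mathsf EW_k^2=\frac{Cp}{\sqrt n}\bigl(p+n|\delta|^2\bigr)\le C\theta\tau.$$
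Now (3) gives $L-Q=O_p(\theta)$.

For the second assertion, put
$$\Delta=S\hat A-\Sigma A=(S-\Sigma)\hat A+\Sigma(\hat A-A).$$
On $E_n$ we have $0\preceq\hat A\preceq(p/c_0)I_p$, as in (5). Since $|\sigma_{jl}|\le1$, every entry in column $k$ of $\Sigma(\hat A-A)$ is at most $h_k$ in absolute value. By (6) and (7),
$$\|\Delta\|_F\le\frac p{c_0}\|S-\Sigma\|_F+\Bigl(p\sum_kh_k^2\Bigr)^{1/2}=O_p(p^2/\sqrt n)=O_p(\theta\tau).$$
Also $\|\Sigma A\|_F\le Cp\|R\|_F\le C\tau$, by (5) and Lemma 4. Therefore
$$|\hat\tau^2-\tau^2|=|\mathrm{tr}\{\Delta(\Delta+2\Sigma A)\}|\le\|\Delta\|_F\bigl(\|\Delta\|_F+2\|\Sigma A\|_F\bigr)=O_p(\theta\tau^2).\qquad\square$$

**Proof of Theorem 7** If $w_1\to0$, then $\sum_jw_j^3\le w_1/2\to0$, and Lyapunov's theorem gives $H\xrightarrow{d}\mathrm N(0,1)$. Conversely, the chi-square characteristic function gives
$$|\mathsf Ee^{\mathrm iH/2}|^{-4}=\prod_j(1+w_j^2)\le(1+w_1^2)e^{-w_1^2}\,e^{1/2}.$$
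If $H\xrightarrow{d}\mathrm N(0,1)$, the left side tends to $e^{1/2}$, which forces $w_1\to0$. By Lemma 4, $w_1\to0$ is equivalent to (4). So (ii) follows from (i).

To prove (i), note that $H$ and $H-w_1(g_1^2-1)$ have variance at most one. Every subsequence therefore has a further subsequence along which both converge in law and $w_1$ converges to some $w$. The limit law of $H$ has no atoms: it is normal if $w=0$, and it contains the independent summand $w(g_1^2-1)$ if $w>0$.

By Theorem 5 and Lévy's continuity theorem, $Q$ has the same limit along that subsequence. By Lemma 6 and Slutsky's theorem, so do $L$ and $\hat L=L\tau/\hat\tau$. Distribution functions converge uniformly to a continuous limit by Pólya's theorem, and (i) follows. □

**Proof of Corollary 8** The rejection event is $\{L-z_{1-\alpha}(\hat\tau/\tau-1)>z_{1-\alpha}-\gamma\}$. The variable on the left is $Q+o_p(1)$ by Lemma 6, so the proof of Theorem 7 applies to it. □
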